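# A Tower-Type Lower Bound for Third-Order Relaxation Labeling with Small Nonincreasing Step Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—Hummel and Zucker specify relaxation labeling as a discrete algorithm, but prove convergence for a continuous dynamical system. We show that small steps do not close the gap between the two. For every large $n$ we construct a problem with $n$ objects, two labels, and symmetric third-order compatibilities. It has exactly one consistent labeling, which is strictly consistent and which the dynamical system reaches from every initial labeling in time $O(n^4)$. Let the algorithm take the longest feasible step within a predetermined bound. For every nonincreasing sequence of bounds not exceeding $n^{-3}$, and from all but a fraction $1/n$ of the initial labelings, the number of iterations needed to approach the solution exceeds a tower of twos of height linear in $n$. If the bounds are constant, or decay as a power with exponent at most one, the algorithm converges to an inconsistent labeling from all but the same fraction of initial labelings.

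*Index Terms*—Consistency, feasible directions, jamming, lower bounds, relaxation labeling, step size.

## MOTIVATION

The theory of Hummel and Zucker [7] involves two processes. The first is an algorithm. It projects the support vector onto the tangent set of the assignment space and moves a short distance in that direction, stopping early if it meets a boundary. The second is the dynamical system that follows the same direction continuously. Their Theorem 9.1 shows that a strictly consistent labeling attracts nearby trajectories of this system in finite time. The theorem bears on computation because the algorithm is expected to follow the system when its steps are small. Their Section X extends the algorithm to compatibilities of higher order, and their conclusion leaves the choice of step size open.

Suppose that Theorem 9.1 holds for some problem in the strongest possible form, with the whole assignment space as the region of attraction. Will a sufficiently cautious schedule of steps find the solution at a reasonable cost?

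For third-order compatibilities the answer is no. We build a trap that adjusts itself to the step length in use. A schedule can free the algorithm from the trap, but freeing a noticeable fraction of the runs forces an exponential reduction of the step bound. The next trap then adjusts itself to the reduced step, and the cost compounds.

## I. The Algorithm and Its Dynamical System

There are $n$ objects with two labels each. A weighted labeling $\bar p$ is determined by the numbers $x_i=p_i(1)$, so we identify the assignment space with $[0,1]^n$. Fractions of this space are measured by volume.

Third-order compatibilities give the supports

$$q_i(\lambda)=\sum_{j,\lambda'}\sum_{l,\lambda''}r_{ijl}(\lambda,\lambda',\lambda'')\,p_j(\lambda')\,p_l(\lambda'').$$

As in [7], the object indices may repeat. We call the compatibilities *symmetric* if they are invariant under permutations of the three object-label pairs. Then $\bar q=\frac13\operatorname{grad}A$, where $A=\bar p\cdot\bar q$ is the average local consistency.

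Every polynomial $F(x)$ of degree at most three arises as such an $A$. Multiply its monomials by powers of $p_1(1)+p_1(2)$ to obtain a cubic form in $\bar p$, and take the symmetric coefficient array of that form. Then $q_i(1)-q_i(2)=\frac13\,\partial F/\partial x_i$. We may therefore specify a problem by giving $F$.

Let $w(x)$ be the gradient of $F$ with every component that points out of the cube replaced by zero. We call $w$ the *velocity*. A labeling is consistent exactly when $w=0$. It is strictly consistent exactly when it is a vertex at which every partial derivative is nonzero and points outward. The updating direction of [7, Problem 7.1] is the direction of $w$.

*Algorithm 1.1:* Let positive step bounds $\alpha_0,\alpha_1,\dots$ be given in advance. If $w(x^k)=0$, stop. Otherwise put

$$x^{k+1}=x^k+h_kw(x^k),$$

where $h_k$ is the largest number such that $h_k\|w(x^k)\|\le\alpha_k$ and $x^{k+1}\in[0,1]^n$. □

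This is Algorithm 8.2 of [7], with its Step 5 read as taking the longest permitted step. Lengths in $\bar p$ are $\sqrt2$ times lengths in $x$, and our theorem holds under either convention. We call $h_k$ the *duration* of the step. A step is *full* if its length is $\alpha_k$, and *cut* otherwise.

The equation $\dot x=w(x)$ has a unique solution from each initial point, since it is the projection of a Lipschitz field on a convex polyhedron [4]. The dynamical system of [7, Section IX] traverses these solutions at unit speed.

## II. Earlier Work on Jamming

Algorithm 1.1 is a method of feasible directions in the sense of Zoutendijk [12]. Such methods can *jam*: the boundary cuts the steps so severely that the iterates converge to a nonstationary point. Wolfe [11] gave the classical example, using a convex function whose gradient is not Lipschitz. In his example two coordinates take turns cutting the step while a third carries the progress. We borrow this pattern. The usual remedies are to take account of nearly active constraints [12], or to project the new point instead of the direction [1].

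Gupta, Mortagy, and Pokutta [5] point out that individual steps along the projected gradient may make arbitrarily little progress. Langlois, Onwunta, and Darbon [8] prove that the method nevertheless converges on solvable convex quadratic programs, when an exact line search is cut at the boundary. Self-similar orbits have supplied counterexamples for other algorithms [2], [9]. Exponential lower bounds are known for the active-set method on the cube with polynomial objectives of growing degree [3].

A jamming example alone leaves open whether a smaller step, a decreasing schedule, or a random initial point would cure the failure. Here the problem is fixed first, and the lower bound holds against every small nonincreasing schedule from nearly every initial point. We know of no earlier bound of this kind.

## III. Overview of Results

Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$.

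*Theorem 3.1:* For every sufficiently large $n$ there is a labeling problem with $n$ objects, two labels, and symmetric third-order compatibilities that has the following properties.

1) It has exactly one consistent labeling $e$, and $e$ is strictly consistent. The dynamical system reaches $e$ from every initial labeling in time $O(n^4)$.

2) Let $n^{-3}\ge\alpha_0\ge\alpha_1\ge\cdots>0$ be arbitrary. Outside a set of initial labelings of volume at most $1/n$, which may depend on the bounds, Algorithm 1.1 satisfies
$$\|x^k-e\|\ge\tfrac12\qquad\text{for all }k\le\operatorname{tow}(\lfloor n/2000\rfloor).$$

3) There is a relatively open set $U$ of volume at least $1-1/n$ with the following property. If $\alpha_k=\alpha_0(k+1)^{-\gamma}$, where $0<\alpha_0\le n^{-3}$ and $0\le\gamma\le1$, then Algorithm 1.1 converges to an inconsistent labeling from every point of $U$.

Section IV describes a zigzag that is stable under perturbation. Section V builds it into a block of fourteen objects and arranges many blocks to run one after another. Section VI shows that the iteration at which a run arrives at a given trap is spread out as the initial labeling varies. Section VII shows that an arriving run is captured unless the step bounds later fall exponentially. Section VIII combines these two facts.

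## IV. A Stable Zigzag

Consider four variables $\tau,\xi>0$ and $Y,Z\ge0$ with velocities

$$\dot\tau=-(1+\varepsilon'),\qquad \dot\xi=-(1+\varepsilon'')\tau,\qquad \dot Y=\xi-a\tau^2,\qquad \dot Z=b\tau^2-\xi. \tag{1}$$

Here $a,b$ are constants, and $\varepsilon',\varepsilon''$ are errors that may change from step to step. Velocities are evaluated at the beginning of a step and held fixed during it. We want $Z$ to rise while $Y$ falls to zero, then $Y$ to rise while $Z$ falls to zero, and so on.

Suppose first that the errors vanish. For a step of duration $h$ put $s=\xi/\tau^2$ and $\rho=h/\tau$. The variable that rises in one step determines the duration of the next. Consequently $(s,\rho)$ is replaced by $\Phi_c(s,\rho)=(s',\rho')$, where

$$s'=\frac{s-\rho}{(1-\rho)^2},\qquad \rho'=\frac{\rho\,(s-c)}{(1-\rho)^3(c-s')}. \tag{2}$$

Here $c=a$ when $Y$ rises, and $c=b$ when $Z$ rises.

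*Lemma 4.1:* There are numbers $0<u<v<3/4$, $0<s_2<s_1<1$, and $a,b\in(s_2,s_1)$ such that, with $\rho_1=1-u$ and $\rho_2=1-v$,

$$\Phi_a(s_1,\rho_1)=(s_2,\rho_2),\qquad \Phi_b(s_2,\rho_2)=(s_1,\rho_1),$$

and the derivative of $\Phi_a\circ\Phi_b$ at $(s_2,\rho_2)$ is nilpotent.

The proof is in Appendix A. Fix these numbers. The first equation gives

$$s_1-\rho_1=u^2s_2,\qquad \psi:=\rho_2(a-s_2)=\rho_1(s_1-a)/u^3. \tag{3}$$

*Lemma 4.2:* There are $\varepsilon_0>0$ and a neighborhood $\Omega$ of $(s_2,\psi)$ with the following property. Call a state *loaded* if $\tau>0$, $Z=0$, and $(\xi/\tau^2,Y/\tau^3)\in\Omega$. Start at a loaded state, use (1) with errors of magnitude at most $\varepsilon_0$, and continue each step until a decreasing variable reaches zero.

Then the steps are ended alternately by $Y$ and $Z$, indefinitely. Each has duration at most $\tau$ and multiplies $\tau$ by a factor in $(0,3/4]$. At every iterate, $0<\xi\le\tau^2$ and $Y+Z\le\tau^3$.

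*Proof:* Without errors, two steps induce a smooth map of $(\xi/\tau^2,Y/\tau^3)$ near $(s_2,\psi)$. The substitution $\rho=(Y/\tau^3)/(a-s)$ conjugates it to $\Phi_a\circ\Phi_b$. Its derivative at the fixed point is nilpotent, and so has operator norm at most $1/4$ in a suitable norm. Every sufficiently small closed ball $\Omega$ about the fixed point is therefore mapped into the concentric ball of half the radius.

The map is continuous in the errors, so $\Omega$ is still mapped into itself if $\varepsilon_0$ is small. On the exact cycle, the required signs of $\dot Y,\dot Z$ and all the asserted bounds hold strictly. They therefore persist for small $\Omega$ and $\varepsilon_0$. □

## V. The Labeling Problem

Put $\eta=n^{-2}$. A *block* consists of fourteen objects. Their weights are two *clocks* $m_1,m_2$, a *relay* $\zeta$, and eleven *core variables*

$$\omega=(f_2,f_3,f_4,f_5,\ g_4,g_5,\ c_1,c_2,\ \xi,y,z).$$

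Let $\delta\in(0,1/2)$ be an absolute constant, to be fixed in Section VII. Put $C=s_1/\rho_1^2$, and note that $C>1/\rho_1$ by (3). Define the affine forms

$$t=\eta-m_1-m_2,\qquad V=4f_4-g_4,\qquad \tau=g_5-(4-\delta/\rho_1)f_5,$$

the quadratic polynomials

$$\begin{aligned}
E_\xi&=V(Cc_2-\tau)-4Cf_4c_1/\delta,\\
E_y&=\xi-a\tau^2+Cc_2(c_2-c_1/\delta),\\
E_z&=b\tau^2-\xi-c_2^2/\rho_1^2,
\end{aligned}$$

and the cubic

$$\begin{aligned}
G(t,\omega)={}&tf_2+f_2f_3+f_3f_4+f_4f_5+tf_2g_4+g_4g_5\\
&-c_1V-c_2(V-\delta f_4)+\xi E_\xi+yE_y+zE_z.
\end{aligned}$$

The terms have the following roles. When $t$ becomes positive, the $f$'s and $g$'s begin to compute iterated integrals. Exact integration would give $g_5\approx3f_5$. Discrete steps make the ratio $g_5/f_5$ larger at first, and it falls through $4$ after a bounded number of nearly equal steps, whatever their length. At that moment $c_1$ and then $c_2$ return to zero, and the short step between these two events loads the zigzag.

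Let $L$ bound all $|\partial G/\partial\omega_l|$ for $-2\le t\le1$ and $\omega\in[0,1]^{11}$. It does not depend on $n$. The polynomial of a block is

$$B=t+G(t,\omega)+\zeta\Big[n^3(t-\eta/2)-(L+1)\sum_l\omega_l\Big].$$

All its partial derivatives are $O(n^3)$.

Take $R=\lfloor n/2000\rfloor$ blocks, with polynomials $B_1,\dots,B_R$. The remaining $N=n-14R$ objects are *helpers*. Let $\nu$ be the sum of the helper weights, and let $\Sigma$ be the sum of all $12R$ core variables and relays. With $\sigma=n^{-3}$, our problem is

$$F=\sum_{i=1}^R\sigma^{i-1}B_i-n^6\,\nu\,(1+\Sigma). \tag{4}$$

A duration $h$ corresponds to $\sigma^{i-1}h$ in the *own time* of block $i$. When $\nu=0$, each block moves in its own time with the velocity determined by $B$. Call a block *finished* if $m_1=m_2=0$, $\zeta=1$, and $\omega=0$.

*Observation 5.1:* For large $n$, the partial derivative of $F$ with respect to each helper is at most $-n^6$. Moreover:

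- $\partial B/\partial m_1=\partial B/\partial m_2\le-1$ everywhere;
- $\partial B/\partial\zeta\ge1$ when $m_1=m_2=0$;
- $\partial B/\partial\omega_l\le-1$ for all $l$ when $\zeta=1$.

*Proof:* The assertion about helpers is clear from (4). Next, $\partial B/\partial t=1+f_2+f_2g_4+n^3\zeta\ge1$. At $t=\eta$, the bracket in $B$ is at least $n/2-11(L+1)$. The last assertion follows from the choice of $L$. □

Thus, in both the flow $\dot x=w$ and the algorithm, the total duration spent with $\nu>0$ is at most $n^{-6}$. After that, each block spends at most three units of its own time unfinished, and a finished block stays finished. For the algorithm these are bounds on sums of durations, which may have infinitely many terms.

*Proof of Theorem 3.1, part 1:* By Observation 5.1, the only consistent labeling $e$ has $\nu=0$ and every block finished, and it is strictly consistent. Every component of $w$ is $O(n^7)$, so the part of a trajectory with $\nu>0$ has length $O(n^{3/2})$. Afterward each block contributes length $O(n^3)$. The total length, which is the time taken at unit speed, is $O(n^4)$. □

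## VI. Arrival Times

From now on $n$ is large, and the step bounds are nonincreasing with $\alpha_0\le n^{-3}$. Let $U$ be the set of labelings with $\nu>N/4$ and with

$$\min(m_1,m_2)>\eta,\qquad |m_1-m_2|>2\eta$$

in every block. By Hoeffding's inequality [6], $\nu\le N/4$ has probability at most $\exp(-N/8)$. Hence the complement of $U$ has volume at most

$$\exp(-N/8)+6R\eta\le\frac1{2n}. \tag{5}$$

All runs considered below start in $U$.

The clocks never increase, so $t$ never decreases. The difference $d=|m_1-m_2|$ is conserved until the smaller clock reaches zero. Up to and including that iterate, $t\le\eta-d<-\eta$.

Call a block *dormant* if $\omega=0$, $\zeta=0$, and $t\le0$. In a dormant block only the positive clocks move, each at rate one in the block's own time. Call block $i$ *current* if $\nu=0$ and $i$ is the first unfinished block.

*Lemma 6.1:* No coordinate increases before the first iterate with $\nu<N/8$, and at that iterate every block is dormant. Both clocks of block $i$ remain positive up to and including the first iterate at which it is current.

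*Proof:* While $\nu>0$, each clock falls by $O(n^{-3})$ in total. The later steps that begin with some block before $i$ unfinished occupy at most $3\sigma$ of the own time of block $i$.

While $\nu\ge N/8$, every core variable and relay has partial derivative at most $-n^6N/16$. The sum $\nu$ falls at rate at most $13Rn^6N$, so it needs duration at least $1/(104Rn^6)$ to get below $N/8$. In that time, a core variable or relay that stayed positive would fall by at least $N/(1664R)\ge1$. So all of them reach zero. The clocks are still positive, so the blocks are dormant.

A block remains dormant while both its clocks are positive. By the first paragraph, each clock of block $i$ falls by only $O(n^{-3})<\eta$ before the block becomes current. □

Suppose that block $i$ is current. The later blocks have constant velocities and cut no steps. In the own time of block $i$, a step of duration $h$ therefore has length

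$$h\sqrt{\|w_B\|^2+\mu^2},\qquad \mu^2=2\sum_{l=1}^{R-i}\sigma^{2l}<1, \tag{6}$$

where $w_B$ is the velocity of the block. Put $\kappa=(1+\mu^2)^{-1/2}$. If the block is dormant with one positive clock, a full step increases $t$ by $\kappa\alpha_k$. With two positive clocks the increase is $2\alpha_k/\sqrt{2+\mu^2}\ge1.4\,\kappa\alpha_k$.

Define the *arrival index* $k_i$ as the last index at which $t\le0$ in block $i$. Define the *departure index* $\ell_i$ as the first at which $t>\eta/2$. Either may be infinite. With $\ell_0=0$, Lemma 6.1 gives $\ell_{i-1}\le k_i$. The relay has nonpositive derivative while $t\le\eta/2$, so it stays zero from the first iterate with $\nu<N/8$ through index $\ell_i$.

*Lemma 6.2:* For every $i$ and $k$, the initial labelings in $U$ with $k_i=k$ have volume at most $12\alpha_k$.

*Proof:* Fix the initial sum $m_1+m_2$ in block $i$, the sign of $m_1-m_2$, and all other initial coordinates. Only $d$ varies. By Fubini's theorem, it suffices to show that the values of $d$ giving $k_i=k$ have measure at most $6\alpha_k$. Indeed, there are two signs, the sum ranges over an interval of length two, and the Jacobian is $1/2$.

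Since $F$ depends on these two clocks only through their sum, two such runs agree apart from $d$ until a clock vanishes in one of them. Let $j$ be the index of the step in which the smaller clock vanishes. The block is then current and dormant, and $t_{j+1}=\eta-d$. If $k_i=k$, then $k>j$ and

$$t_{k+1}=\eta-d+\kappa\sum_{l=j+1}^{k}\alpha_l\in(0,\kappa\alpha_k].$$

For each $j$, this confines $d$ to an interval of length at most $\alpha_k$.

Now suppose that two runs, with indices $j<j'$, both have $k_i=k$. In step $j$ the second advances $t$ at least as far as the first. It gains at least $0.4\,\kappa\alpha_l$ in each step $l$ with $j<l<j'$, and loses at most $\kappa\alpha_{j'}$ in step $j'$. Later increments agree. Hence

$$0.4\,\kappa(j'-j-1)\alpha_{j'}-\kappa\alpha_{j'}\le t'_{k+1}-t_{k+1}<\kappa\alpha_k\le\kappa\alpha_{j'}.$$

Thus $j'-j\le5$, and at most six values of $j$ occur. □

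## VII. A Capture Result

We first study the leading terms of the core dynamics with unit steps. Given a phase $\phi\in[0,1]$, put $\hat t(j)=\phi+j$. Let $\hat f_2,\hat f_3,\hat f_4,\hat f_5,\hat g_4,\hat g_5$ vanish at $j=0$, and let their increments from $j$ to $j+1$ be, respectively,

$$\hat t,\quad \hat f_2,\quad \hat f_3,\quad \hat f_4,\quad \hat t\hat f_2,\quad \hat g_4,$$

evaluated at $j$. Put $\hat V=4\hat f_4-\hat g_4$ and $\hat c=\hat g_5-4\hat f_5$.

*Lemma 7.1:* There are $J\ge5$ and $\varepsilon_1>0$ such that, for every $\phi\in[0,1]$, we have $\hat c(4)\ge2$ and $\hat c(J)\le-1$. Moreover, if $5\le j\le J$ and $\hat c(j)\le\varepsilon_1$, then $\hat V(j-1)\ge\varepsilon_1$ and $\hat V(j)\ge\varepsilon_1$.

*Proof:* Direct calculation gives

$$\hat f_l(j)=\phi\binom j{l-1}+\binom jl,\qquad \hat c(4)=4\phi^2+3\phi+2.$$

The increment of $\hat V$ is $4\hat f_3-\hat t\hat f_2$, which is nonpositive for $j\le2$. For $j\ge3$,

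$$\frac{\hat t\hat f_2}{\hat f_3}=3\Big(1+\frac{1+\phi}{j-1}\Big)\Big(1+\frac{1-\phi}{j-2+3\phi}\Big).$$

This ratio decreases to $3$, uniformly in $\phi$. So once $\hat V$ is positive it stays positive, and $\hat V\to\infty$ uniformly. The increment of $\hat c$ is $-\hat V$, which gives $J$.

If $j\ge5$ and $\hat c(j)\le0$, then $\hat V$ was positive at some index below $j$. Hence $\hat V(j-1)$ and $\hat V(j)$ are positive. Compactness in $\phi$, for the finitely many $j\le J$, supplies $\varepsilon_1$. □

*Proposition 7.2:* There are absolute constants $\delta$ and $\theta\in(3/4,1)$ such that the following holds for all large $n$. If a run from $U$ has finite arrival index $k=k_i$, and

$$\alpha_{k+j}\ge\theta^j\alpha_k\qquad\text{for all }j\ge0, \tag{7}$$

then $\ell_i=\infty$ and the iterates converge.

*Proof:* Work in the own time of block $i$. Put $H=\kappa\alpha_k\le n^{-3}$, and give iterate $k+1+j$ the local index $j$. At local index zero we have $\omega=0$, $\zeta=0$, exactly one positive clock, and $t=\phi H$ with $0<\phi\le1$.

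We choose $\delta$ small, then $\theta$ close to one with $\theta^{J+2}\ge1/2$, and then $n$ large. The constants in $O(\cdot)$ are independent of these choices and of $\phi$. We will have $t=O(H)<\eta/2$ and $\omega=O(H^2)$ throughout. So the relay stays at zero, the remaining clock stays positive, and no core variable reaches one.

*Stage 1: the full steps.* When $\xi=y=z=0$, the velocities, before outward components are removed, are

$$\begin{aligned}
\dot t&=1+f_2+f_2g_4, & \dot f_2&=t+f_3+tg_4,\\
\dot f_3&=f_2+f_4, & \dot f_4&=f_3+f_5-4c_1-(4-\delta)c_2,\\
\dot f_5&=f_4, & \dot g_4&=tf_2+g_5+c_1+c_2,\\
\dot g_5&=g_4, & \dot c_1&=-V,\qquad \dot c_2=-V+\delta f_4.
\end{aligned} \tag{8}$$

Define the *free sequence* by taking $J$ full steps with these velocities, ignoring all constraints and holding $\xi=y=z=0$. A step of any duration with velocities (8) preserves the identities

$$c_1=g_5-4f_5,\qquad c_2=c_1+\delta f_5,\qquad \tau=c_1+\delta f_5/\rho_1. \tag{9}$$

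We claim that along the free sequence

$$t=(1+o(1))H\hat t,\qquad f_l=(1+o(1))H^l\hat f_l,\qquad g_l=(1+o(1))H^l\hat g_l, \tag{10}$$

where $o(1)\to0$ as $\theta\to1$ and $H\to0$, uniformly in $\phi$ and $\delta$.

Indeed, the hatted sequences are nonnegative and nondecreasing. For $j\le J$ they therefore satisfy

$$\hat f_2\le J\hat t,\qquad \hat f_{l+1}\le J\hat f_l,\qquad \hat g_4\le\hat t\hat f_3,\qquad \hat g_5\le J\hat g_4.$$

Also $|c_1|,|c_2|\le g_5+4f_5$ by (9). If (10) holds at one index, each of the first seven velocities in (8) thus equals its first term times $1+O(H^2)$. By (6) and (7), the duration is $(1+o(1))H$. Adding nonnegative terms preserves relative errors, so (10) follows by induction.

Let $j^*$ be the first index at which the free sequence has $c_1<\delta c_2$. By (9), this inequality is equivalent to

$$c_1<\delta^2f_5/(1-\delta).$$

It fails for $j\le3$, since there $f_5=0$ and $c_1=g_5\ge0$. Lemma 7.1 and (10) now show that $5\le j^*\le J$, and that

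$$V\ge\varepsilon_1H^4/2\qquad\text{at }j^*-1\text{ and at }j^*. \tag{11}$$

Wherever (9) holds with $c_1\ge0$, we have $0\le\tau\le c_2/\rho_1\le Cc_2$. If also $\xi=0$, this gives $E_z\le0$. If in addition $c_1\ge\delta c_2$, then $E_y\le0$ and, since $V\le4f_4$,

$$E_\xi\le4Cf_4(c_2-c_1/\delta)\le0.$$

Before $j^*$, therefore, the free sequence is feasible and $\xi,y,z$ have zero velocity. The algorithm follows the free sequence through index $j^*-1$. There $f_5>0$, so $c_1,c_2>0$, and the next step also takes the free direction.

*Stage 2: $c_1$ reaches zero.* If the free value of $c_1$ at $j^*$ is nonpositive, the step from $j^*-1$ ends with $c_1=0$ and $\xi=y=z=0$.

Otherwise the algorithm reaches the free iterate $j^*$, where $0<c_1<\delta c_2$ and $c_2\le2\delta f_5$. Its next step is cut by $c_1$, after duration $c_1/V=O(\delta H)$. This step still uses (8), so it preserves (9). It leaves $z=0$ and changes $V$ by a factor $1+O(\delta)$. Since $E_\xi\le VCc_2$ and $E_y\le Cc_2^2$, it raises $\xi$ by at most $C\delta c_2^2$ and $y$ by at most $C\delta c_2^3/V$.

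In either case, let $\beta=\delta f_5$ and $V_*=V$ at the resulting iterate. By (10) and (11), $V_*$ lies between positive absolute multiples of $H^4$, and $0<\beta=O(\delta H^5)$. We have

$$c_1=z=0,\quad c_2=\beta,\quad \tau=\beta/\rho_1,\quad \xi=O(\delta\beta^2),\quad V_*y=O(\delta\beta^3). \tag{12}$$

*Stage 3: estimates for the remaining steps.* Consider the subsequent iterates for as long as

$$c_1=0,\quad c_2\le\beta,\quad 0<\tau\le\beta/\rho_1,\quad \xi\le\tau^2,\quad V_*(y+z)\le\tau^3, \tag{13}$$

and the duration since (12) is at most $5\beta/(\rho_1V_*)=O(\delta H)$.

Under these conditions $\xi,y,z=O(H^{10})$. They alter the formulas (8), other than the one for $c_1$, by $O(H^{10})$. Their contribution to the derivative with respect to $c_1$ is nonpositive.

Since $j^*-1\ge4$, the variables $t,f_2,f_3,f_4,g_4$ start at the exact orders $H,H^2,H^3,H^4,H^4$. Inductively, $t$ and all the $f$'s and $g$'s keep increasing, with velocities $O(1)$ for $t$ and $O(H^{l-1})$ for $f_l,g_l$. So none of them cuts a step, and $V=V_*(1+O(\delta))$.

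It follows that $c_1$ stays zero. The derivative with respect to $c_2$ and the velocity of $\tau$ both equal $-V_*(1+O(\delta))$. The derivatives with respect to $\xi,y,z$ are

$$V(Cc_2-\tau)+y-z,\qquad \xi-a\tau^2+Cc_2^2,\qquad b\tau^2-\xi-c_2^2/\rho_1^2. \tag{14}$$

In the first of these, $|y-z|\le\tau^3/V_*=O(H^2)V_*\tau$.

*Stage 4: loading and capture.* At the state (12), the first two expressions in (14) are positive and the third is negative. Ignore the step bounds for a moment. The next step is then cut by $c_2$, after duration $(1+O(\delta))\beta/V_*$. At its end $z=0$ and, up to factors $1+O(\delta)$,

$$\tau=\frac{u\beta}{\rho_1},\qquad \xi=\frac{(s_1-\rho_1)\beta^2}{\rho_1^2},\qquad V_*y=\frac{(s_1-a)\beta^3}{\rho_1^2}.$$

Put $Y=V_*y$ and $Z=V_*z$. By (3),

$$(\xi/\tau^2,\ Y/\tau^3)=(s_2,\psi)+O(\delta),$$

so the state is loaded if $\delta$ is small.

From now on $c_1=c_2=0$. When durations are multiplied by $V_*$, the velocities of $\tau,\xi,Y,Z$ have the form (1), with errors $O(\delta)\le\varepsilon_0$. Apply Lemma 4.2 one step at a time. It preserves (13), and the geometric decrease of $\tau$ keeps the total duration since (12) below $5\beta/(\rho_1V_*)$. The estimates of Stage 3 therefore hold indefinitely.

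It remains to check that the step bounds do not interfere. Number the steps after (12) by $l=0,1,\dots$. By (6), step $l$ has length $O(\delta H(3/4)^l)$. By (7), its bound is at least

$$\theta^{J+2+l}H\ge\tfrac12(3/4)^lH.$$

For small $\delta$, every one of these steps is cut as described. Their total length is finite, and $t=O(H)<\eta/2$ forever. □

## VIII. The Lower Bound

*Lemma 8.1:* Let $T'\le T$ be finite indices. Suppose that the runs from $U$ with $k_i\ge T'$ and $\ell_i\le T$ have $M$ distinct arrival indices $k_i$. Then $\alpha_T\le\theta^M\alpha_{T'}$.

*Proof:* For each such arrival index $k$ there is an $l$ with

$$k<l\le T,\qquad \alpha_l<\theta^{l-k}\alpha_k.$$

Otherwise we could replace all bounds after index $T$ by $\alpha_T$. This would leave the run unchanged through index $T$ and would make (7) true, contradicting Proposition 7.2.

Take the least arrival index $k$ and a corresponding interval $[k,l)$. Repeat with the least arrival index not yet covered. The resulting intervals are disjoint, lie in $[T',T)$, and have total length at least $M$. Multiplying their inequalities, and using monotonicity between the intervals, gives the result. □

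*Proof of Theorem 3.1, part 2:* Put $T_0=0$. For $1\le i\le R$, let $T_i$ be the least $T$ such that

$$\operatorname{vol}\{x^0\in U:\ell_i\le T\}>i/n^2,$$

with $T_i=\infty$ if there is none. Then $T_0\le\cdots\le T_R$, and in all cases

$$\operatorname{vol}\{x^0\in U:\ell_i<T_i\}\le i/n^2. \tag{15}$$

Discard the complement of $U$ and the initial labelings with $\ell_R<T_R$. By (5) and (15), the discarded volume is at most $1/n$.

Consider a remaining run. While $\nu\ge N/8$, its distance from $e$ is at least $\sqrt N/8\ge1/2$. From then through index $\ell_R$, the last relay is zero, whereas it equals one at $e$. If $T_R=\infty$, then $\ell_R=\infty$ and we are done.

Suppose that $T_R$ is finite. By (15), for each $i$ the runs with $\ell_{i-1}\ge T_{i-1}$ and $\ell_i\le T_i$ have volume greater than $n^{-2}$. They satisfy $k_i\ge T_{i-1}$. By Lemma 6.2, they have at least $1/(12n^2\alpha_{T_{i-1}})$ distinct arrival indices. Put

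$$\Lambda_i=\frac{\log_2(1/\theta)}{12n^2\alpha_{T_i}}.$$

Lemma 8.1 then gives

$$\Lambda_i\ge2^{\Lambda_{i-1}}\Lambda_{i-1}.$$

Since $\alpha_0\le n^{-3}$, we have $\Lambda_0\ge1$ for large $n$. Hence $\Lambda_R\ge\operatorname{tow}(R)$.

In a remaining run, the last relay can rise only in steps of index at least $\ell_R\ge T_R$, and by at most $\alpha_{T_R}$ in each. In the first $\operatorname{tow}(R)$ steps it therefore rises by at most $\Lambda_R\alpha_{T_R}<1/2$. The distance from $e$ stays at least $1/2$. □

*Proof of Theorem 3.1, part 3:* If $k_1=\infty$, no coordinate ever increases, so the iterates converge. Their limit has $t\le0$ in the first block.

Suppose that $k_1$ is finite. Initially $t<-\eta$, and a step changes $t$ by at most $\sqrt2\,n^{-3}$. Thus $k_1+1\ge n/2$. For large $n$ and all $k\ge k_1$,

$$\frac{\alpha_{k+1}}{\alpha_k}\ge\frac{k+1}{k+2}\ge\theta.$$

By Proposition 7.2, the iterates converge to a point with $t\le\eta/2$ in the first block.

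In either case the limit differs from $e$, where $t=\eta$. It is therefore inconsistent. □

## IX. Summary and Conclusions

For third-order compatibilities, convergence of the relaxation labeling dynamical system need not carry over to the algorithm, however small the step bound. This remains so when the compatibilities are symmetric and a single strictly consistent labeling attracts the whole assignment space in polynomial time. In our example, small constant and harmonic schedules converge to inconsistent labelings from nearly every initial labeling. Every small nonincreasing schedule needs at least a tower of iterations from nearly every initial labeling.

The theorem concerns exact arithmetic, predetermined nonincreasing bounds, and one common step for all objects, taken as far as permitted. We have not estimated how large $n$ must be, and we do not claim that the example survives arbitrary perturbations of its coefficients. It makes no assertion about pairwise compatibilities.

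The construction relies on a single object near its boundary being able to shorten the step of every other object. Appendix A of [7] suggests separate steps for separate objects as a simplification. That variant, like projection of the updated point [1], removes this coupling, and our lower bound does not apply to it.

## APPENDIX A
## PROOF OF LEMMA 4.1

For $0<u<v<1$, put $\rho_1=1-u$, $\rho_2=1-v$, and

$$s_1=\frac{\rho_1+u^2\rho_2}{1-u^2v^2},\qquad s_2=\frac{\rho_2+v^2\rho_1}{1-u^2v^2}.$$

In this appendix write $d=v-u$. Then $0<s_2<s_1<1$ and

$$\Delta:=s_1-s_2=\frac{d\rho_1\rho_2}{1-u^2v^2}.$$

Define $a,b\in(s_2,s_1)$ by

$$\frac{s_1-a}{a-s_2}=\frac{\rho_2u^3}{\rho_1},\qquad \frac{b-s_2}{s_1-b}=\frac{\rho_1v^3}{\rho_2}.$$

Substitution in (2) verifies both cycle equations. It remains to choose $u$ and $v$.

Put

$$\begin{aligned}
P_1&=1-2u(1-v+v^2)+u^2v^2, & W_1&=\rho_1+u^3\rho_2,\\
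P_2&=1-2v(1-u+u^2)+u^2v^2, & W_2&=\rho_2+v^3\rho_1.
\end{aligned}$$

Let $M_1,M_2$ be the derivatives of $\Phi_a,\Phi_b$ at their cycle points, in the coordinates $(s/\Delta,\log\rho)$. Differentiating (2) gives

$$u^2M_1=\begin{pmatrix}1&-\dfrac{P_1}{d\rho_2}\\[2ex] \dfrac{W_1(1-uv)}{u\rho_1\rho_2}&u(3-2u)-\dfrac{W_1P_1}{d\rho_1\rho_2}\end{pmatrix},$$

$$v^2M_2=\begin{pmatrix}1&-\dfrac{P_2}{d\rho_1}\\[2ex] -\dfrac{W_2(1-uv)}{v\rho_1\rho_2}&v(3-2v)+\dfrac{W_2P_2}{d\rho_1\rho_2}\end{pmatrix}.$$

The second matrix has determinant $D/(vd\rho_1^2)$, where

$$D=v^2(3-2v)d\rho_1^2-W_2P_2.$$

When $D=0$ it factors as

$$v^2M_2=\begin{pmatrix}1\\ -W_2(1-uv)/(v\rho_1\rho_2)\end{pmatrix}\begin{pmatrix}1&-v^2(3-2v)\rho_1/W_2\end{pmatrix}.$$

Put $Q=1-3v^2\rho_1-u^3v^2(3-2v)$, so that $W_2-v^2(3-2v)W_1=\rho_2Q$. When $D=0$, the trace of $u^2v^2M_1M_2$ therefore equals

$$\Theta=1+\frac{1-uv}{\rho_2}\left[\frac{P_1Q}{vd\rho_1}+v(3-2v)\Big(u(3-2u)-\frac{vW_1}{uW_2}\Big)\right].$$

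We need a common zero of $D$ and $\Theta$. The functions $D$ and $ud\,\Theta$ extend continuously to the quadrilateral

$$0\le u\le1/2,\qquad (1+u)/3\le v\le0.7.$$

We check their signs on its four sides.

1) On $v=(1+u)/3$, we have $v\rho_1\le1/3$ and $d\le1/3$, so the first term of $D$ is at most $1/9$. Also $W_2\ge1/2$ and $P_2=1-\frac23(1+u^3)+u^2v^2\ge1/4$. Hence $D<0$.

2) On $v=0.7$, the first term of $D$ is at least $0.784\cdot0.2\cdot0.25=0.0392$. Here $P_2=-0.4+1.4u-0.91u^2$ is increasing, is negative for $u\le1/3$, and is at most $0.0725$. For $u\ge1/3$ we have $W_2<0.53$. Thus $W_2P_2<0.0385$, and $D>0$.

3) On $u=0$, the extension of $ud\,\Theta$ equals $-v^3(3-2v)/(\rho_2W_2)<0$.

4) On $u=1/2$, we have $1/2\le v\le0.7$ and
$$P_1=v-\tfrac34v^2\ge\tfrac5{16},\qquad Q=1-\tfrac{15}8v^2+\tfrac14v^3\ge0.167,\qquad v\rho_1\le0.35.$$
Hence $P_1Q/(v\rho_1)>0.149$. Further, $W_2\ge0.4715$, so $vW_1/(uW_2)=v(5-v)/(4W_2)<1.6$. Finally, $u(3-2u)=1$, $d\le0.2$, and $v(3-2v)\le9/8$. The bracket in $\Theta$, multiplied by $d$, therefore exceeds $0.149-0.135>0$. Thus $ud\,\Theta>0$.

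The Poincaré–Miranda theorem [10] states that two continuous functions on a square have a common zero if one takes opposite signs on one pair of opposite sides and the other does so on the other pair. Our quadrilateral is homeomorphic to a square with corresponding sides, so the theorem applies. All four inequalities are strict, so the common zero is interior. There $0<u<v<0.7$, and $M_1M_2$ has zero determinant and zero trace. It is therefore nilpotent. □

## APPENDIX B
## GLOSSARY OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $F$, $w$ | Average local consistency on the cube, and the velocity (Section I). |
| $\alpha_k$, $h_k$ | Step bound and duration (Section I). |
| $u,v,\rho_1,\rho_2,s_1,s_2,a,b,\psi$ | Constants of the zigzag (Section IV). |
| $m_1,m_2,\zeta,\omega$ | Clocks, relay, and core variables of a block (Section V). |
| $t,V,\tau$ | Affine forms in the variables of a block (Section V). |
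| $R,N,\nu$ | Number of blocks, number of helpers, and total helper weight (Section V). |
| $\eta,\sigma$ | The scales $n^{-2}$ and $n^{-3}$ (Section V). |
| $U$ | The set of initial labelings analyzed (Section VI). |
| $k_i,\ell_i$ | Arrival and departure indices of block $i$ (Section VI). |
| $\delta,\theta$ | Absolute constants of the capture result (Section VII). |
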